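\documentclass{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ubeta}{\overline{\beta}}
\newcommand{\lgam}{\underline{\gamma}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Revenue Gains from Lane-by-Lane Pricing of High Occupancy Toll Lanes with Heterogeneous Travelers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article, we ask how much revenue is lost by charging one price on all High Occupancy Toll (HOT) lanes of a highway segment. We use the static model of Pulyassary, Yang, Zhang and Wu, in which travelers differ in value of time and carpool disutility, and carpools ride free. We let the authority divide a fixed capacity share $\rho$ into $k$ separately priced lanes. Preferences have a density, and latency is a common convex increasing function of flow per unit capacity. We prove that $k$ prices earn at most $k$ times as much as the best single toll. We construct populations that approach this factor, either with equal lanes or with independent preference parameters. An unbounded gain requires heterogeneity in both parameters. If values of time lie within a factor $\kappa>1$, the worst-case gain over all $k$ is $1+\frac14\ln\kappa$, up to an additive $\min\{9/16,1-\rho\}$. If carpool disutilities lie within a factor $\nu>1$, the worst-case gain over all $k$ and all admissible latency functions is exactly $(5-\rho)^2/16+1+\ln\nu$. When carpooling is prohibitively costly, it is exactly $(5-\rho)^2/16$.
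\end{abstract}

\section{INTRODUCTION}

A High Occupancy Toll (HOT) lane admits carpools for free and sells access to solo drivers. Pulyassary, Yang, Zhang and Wu \cite{source} model such lanes as a game among travelers who differ in both value of time and carpool disutility. Their authority chooses a capacity share $\rho$ and one toll, and revenue is one of its two objectives. Their case study assigns up to three of four lanes to HOT use, all at the same price.

We study how far the revenue of this design can be improved by giving each lane its own price. Expensive lanes then carry less traffic, so the authority sells several speeds. We keep the share $\rho$, the free ordinary lanes and the carpool exemption as they are. The \emph{gain} is the ratio of the best revenue with $k$ separately priced lanes to the best revenue with one toll. Throughout, there is one segment, preferences have a density, and all lanes share a convex increasing latency function of flow per unit capacity.

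We first show that the worst-case gain is exactly $k$, for every such latency function and every $\rho$ (Theorem \ref{thm:k}). This factor is approached with lanes of equal capacity. If capacities may be unequal, it is also approached with independent preference parameters.

We then show that a large gain needs both kinds of heterogeneity, whose combination is the distinguishing feature of \cite{source}. The following table gives the supremum of the gain over all $k$, all latency functions and all populations of the stated kind (Theorems \ref{thm:beta} and \ref{thm:gamma}). Here $\eta_\rho=\min\{9/16,1-\rho\}$ and $\kappa,\nu>1$.

\begin{center}
\begin{tabular}{ll}
\hline
Population & Worst-case gain\\
\hline
Carpooling prohibitively costly & $(5-\rho)^2/16$\\
Disutilities within a factor $\nu$ & $(5-\rho)^2/16+1+\ln\nu$\\
Values of time within a factor $\kappa$ & in $[\,1+\frac14\ln\kappa,\ 1+\frac14\ln\kappa+\eta_\rho\,]$\\
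Unrestricted & $\infty$\\
\hline
\end{tabular}
\end{center}

Without carpooling, one toll therefore collects at least $64\%$ of what any number of tolls can collect. With carpooling, it may collect an arbitrarily small fraction. The reason is that the option to carpool caps what a traveler will pay, and a choice of speeds lets the authority separate travelers with different caps. Our upper bounds also apply to the uniform preferences of \cite{source}. For the three capacity shares in its study of Interstate 880, the gain is below $1.82$ for every $k$.

\emph{Related Literature}. The closest work is \cite{source} and its extension by Zhang, Yang and Wu \cite{zhang}. The latter allows general preference densities, and tolls that vary by segment and occupancy. In both papers the HOT lanes of a segment form a single class. Earlier models of carpool lanes \cite{yang, konishi} assume a common value of time. Verhoef and Small \cite{verhoef} study differentiated road prices with a continuum of values of time.

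Selling identical congestible resources at different prices is known as Paris Metro pricing \cite{odlyzko}. Chau, Wang and Chiu \cite{chau} give conditions under which it raises profit, for one-dimensional types and an outside option of fixed value. Jalota, Di and Elmachtoub \cite{jalota} bound the revenue lost by using static rather than time-varying tolls. We are not aware of earlier worst-case bounds on pricing HOT lanes separately.

Several of our ideas come from mechanism design. The carpool disutility acts much like the private budget of Che and Gale \cite{che}. Briest et al.\ \cite{briest} and Hart and Nisan \cite{hart} obtain unbounded gaps between simple and optimal pricing by placing buyers at widely separated scales, and \cite{hart} bounds the revenue of a menu by its size times the revenue of one price. Our examples use this separation of scales, together with the standard equal-revenue distribution. Those results do not apply directly here, since the quality of every option, including the free ones, changes when the menu is replaced by one price. Lemmas \ref{lem:capacity}--\ref{lem:master} control this change.

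\section{Model}

Consider a highway segment whose total capacity and total demand are normalized to one. The ordinary lanes, treated as a single lane $0$, have capacity $1-\rho$, where $\rho\in(0,1)$ is fixed. A \emph{$k$-lane design} consists of capacities $c_1,\dots,c_k>0$ with sum $\rho$, and a positive toll for each of these $k$ HOT lanes. The design of \cite{source} is the case $k=1$. A lane with capacity $c$ and vehicle flow $x$ has \emph{load} $x/c$ and latency $C(x/c)$.

Travelers are nonatomic agents with value of time $\beta$ and carpool disutility $\gamma$. An agent has the following actions, where $\ell$ and $\tau$ denote the latency and the toll of the chosen lane:
\begin{itemize}
\item[-] Drive alone in the ordinary lane, at cost $\beta\ell$.
\item[-] Pay to drive alone in a HOT lane, at cost $\beta\ell+\tau$.
\item[-] Carpool in a HOT lane, at cost $\beta\ell+\gamma$.
\end{itemize}
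A solo driver contributes one vehicle and a carpooler contributes $1/A$ vehicles, where $A\ge2$ is the occupancy requirement. Two assumptions hold throughout:
\begin{enumerate}
\item[(A1)] $C:[0,\infty)\to[0,\infty)$ is continuous, strictly increasing and convex.
\item[(A2)] The distribution of $(\beta,\gamma)$, called the \emph{population}, has a density on $(0,\infty)^2$.
\end{enumerate}
Assumption (A1) is more specific than the general latency model of \cite{source}, and it includes the Bureau of Public Roads (BPR) function calibrated there. Assumption (A2) includes the uniform distribution of \cite{source}. The density may vanish on part of its domain.

\begin{definition}
A measurable assignment of actions to types is a Wardrop equilibrium if almost every agent's action has minimum cost at the latencies that the assignment induces.
\end{definition}

Revenue is the total toll paid in equilibrium. We write $R_1(\tau)$ for the revenue of the single toll $\tau$, and $R_k^*$ for the supremum of revenue over $k$-lane designs. We set $R^*_\infty=\sup_kR_k^*$.

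\section{Equilibrium characterization}

We first check that revenue is well defined. The proof adapts the usual uniqueness argument for parallel routes (see \cite{milchtaich}) to agents who choose their own vehicle weight.

\begin{lemma}\label{lem:unique}
Every design has an equilibrium. All its equilibria have the same latencies and the same revenue.
\end{lemma}

\begin{proof}
A nonatomic game with finitely many actions has a pure equilibrium if costs are measurable in the type and depend on the other agents only through the distribution of actions, continuously \cite{schmeidler}. This gives existence.

Take two equilibria. Let $D$ be the largest increase of a lane's latency from the first to the second, and let $S$ be the set of lanes attaining it. Suppose $D>0$. Consider an agent who uses a lane of $S$ in the second equilibrium. The cost of that action has risen by $\beta D$, and no action's cost has risen more. Hence the agent's first action also uses a lane of $S$, and the two actions were tied in the first equilibrium. Ties between a carpool action and a solo action occur on finitely many lines in the $(\beta,\gamma)$-plane, which have measure zero. So almost every such agent contributes the same vehicle flow to $S$ in both equilibria, and the total flow on $S$ has not increased. This contradicts $D>0$.

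By symmetry, the latencies coincide. Ties between actions with different payments also have measure zero, so the revenues coincide.
\end{proof}

Now fix a $k$-lane design with revenue $R>0$. Let $\ell_0$ be the ordinary latency, and put $\tau_0=0$. List the distinct toll--latency pairs chosen by a positive mass of payers as $(\tau_1,\ell_1),\dots,(\tau_n,\ell_n)$, where $n\le k$. We call these pairs \emph{levels}. No level is dominated by another level or by the ordinary lane, so we may order them with $\tau_0<\dots<\tau_n$ and $\ell_0>\dots>\ell_n$. Define
\[
t_j=\tau_j-\tau_{j-1},\qquad d_j=\ell_{j-1}-\ell_j,\qquad \beta_j=t_j/d_j .
\]
Let $q_j$ be the mass of payers at levels $j,\dots,n$. Let $Q=q_1$, and let $p$ be the mass of carpoolers. Then
\begin{equation}\label{eq:rev}
R=\sum_{j=1}^n t_jq_j .
\end{equation}
We also define
\[
w(\beta)=\sum_{j=1}^n\min\{t_j,\beta d_j\},\qquad \alpha=\frac{1-\rho}{1-\rho+A\rho}.
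\]
The function $w$ is nondecreasing and concave, with $w(0)=0$. The next lemma describes who chooses what. From here on, statements about agents hold up to null sets.

\begin{lemma}\label{lem:structure}
\begin{enumerate}
\item[(a)] We have $\beta_1<\dots<\beta_n$. Ordinary users have $\beta\le\beta_1$, and payers at levels $j,\dots,n$ have $\beta\ge\beta_j$.
\item[(b)] Every solo driver has $\gamma\ge w(\beta)$. Hence $\Pr(\gamma\le w(\beta))\le p$.
\item[(c)] We have $\frac{Q+p/A}{\rho}<\frac{1-p-Q}{1-\rho}$. Hence $Q<\rho$, and the ordinary users have mass greater than $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
An agent weakly prefers level $j$ to level $j-1$ exactly when $\beta\ge\beta_j$. Each level has positive mass, which gives (a).

By (a), $w(\beta)=\min_{0\le j\le n}\{\tau_j+\beta(\ell_j-\ell_n)\}$. A solo driver thus has cost at least $w(\beta)+\beta\ell_n$, and could carpool at cost $\gamma+\beta\ell_n$. This gives (b).

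A HOT lane without payers is empty or carries only carpools, so its latency is at most $\ell_n$. Every HOT lane therefore has a smaller load than the ordinary lane. Averaging over the HOT lanes gives the first inequality in (c). Bounding its left side below by $Q/\rho$, and then by $(Q+p)/(A\rho)$, gives the other two.
\end{proof}

Suppose that the HOT lanes were merged and carried $q$ payers together with the $p$ carpoolers. The latency difference between the two lanes would be
\[
\Delta(q)=C\Big(\frac{1-p-q}{1-\rho}\Big)-C\Big(\frac{q+p/A}{\rho}\Big),\qquad 0\le q\le Q .
\]
The following lemma compares $\Delta$ with the time savings that the design sells.

\begin{lemma}\label{lem:capacity}
We have $\Delta(q_j)\ge d_j$ for every $j$. Moreover, there are $a>0$ and $u\in(0,1)$ such that
\begin{align}
\Delta(q)&\ge a(1-uq/Q)\quad\text{for }0\le q\le Q,\label{eq:minorant}\\
\textstyle\sum_j d_jq_j&\le aQ(1-u),\label{eq:average}\\
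\textstyle\sum_j d_j&\le a(1-\rho u).\label{eq:top}
\end{align}
\end{lemma}

\begin{proof}
The carpoolers and the payers at levels $j,\dots,n$ use lanes of latency at most $\ell_j$ and total capacity at most $\rho$. Hence $C((q_j+p/A)/\rho)\le\ell_j$, and $\Delta(q_j)\ge\ell_0-\ell_j\ge d_j$.

Let $y_1=p/(A\rho)$, $y_2=(Q+p/A)/\rho$ and $y_3=(1-p-Q)/(1-\rho)$. Then $y_1<y_2<y_3$ by Lemma \ref{lem:structure}(c). Put
\[
h=C(y_2)-C(y_1),\qquad a=\Delta(Q)+\frac{h}{1-\rho},\qquad u=\frac{h}{(1-\rho)a}.
\]
Thus $a(1-u)=\Delta(Q)=\ell_0-C(y_2)>0$ and $a(1-\rho u)=\ell_0-C(y_1)$.

The chord of $C$ over $[y_1,y_2]$ has slope $m=\rho h/Q$. By convexity,
\begin{align*}
C\Big(y_2-\frac{Q-q}{\rho}\Big)&\le C(y_2)-m\,\frac{Q-q}{\rho},\\
C\Big(y_3+\frac{Q-q}{1-\rho}\Big)&\ge C(y_3)+m\,\frac{Q-q}{1-\rho}.
\end{align*}
Subtracting gives $\Delta(q)\ge\Delta(Q)+(1-q/Q)h/(1-\rho)$, which is \eqref{eq:minorant}.

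The function $yC(y)$ is convex. By Jensen's inequality, the mean latency of HOT vehicles is at least $C(y_2)$. Carpools use the fastest lanes, so the mean latency of payers is also at least $C(y_2)$. The sum $\sum_jd_jq_j$ is the total time that payers save relative to $\ell_0$, which gives \eqref{eq:average}. Finally, applying the argument of the first paragraph to the carpoolers alone gives $C(y_1)\le\ell_n$, which is \eqref{eq:top}.
\end{proof}

\section{Comparison with a single toll}

We keep the design and the notation of the previous section. Let $\lgam\ge0$ be any number such that $\gamma\ge\lgam$ almost surely. The next lemma identifies single tolls that retain many payers after all agents have adjusted their choices.

\begin{lemma}\label{lem:single}
Let $0<q\le q_j$. If $0<\tau\le\beta_j\Delta(q)$ and $\tau\le\max\{w(\beta_j),\lgam\}$, then $R_1(\tau)\ge\tau q$.
\end{lemma}

\begin{proof}
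In the equilibrium of the single toll $\tau$, let $\delta$ be the ordinary latency minus the HOT latency. Let $s$ and $p'$ be the masses of payers and carpoolers. We show that $s\ge q$.

Suppose first that $\delta\ge\tau/\beta_j$. By Lemma \ref{lem:structure}, the original payers at levels $j,\dots,n$ have $\beta\delta>\tau$ and $\gamma>\tau$. They all pay, so $s\ge q_j\ge q$.

Suppose next that $\delta<\tau/\beta_j$. Every carpooler under the single toll has
\[
\gamma\le\min\{\tau,\beta\delta\}\le\tau\min\{1,\beta/\beta_j\}.
\]
If $\tau\le\lgam$, then $p'=0$. Otherwise $\tau\le w(\beta_j)$, and the right side is at most $w(\beta)$ by concavity and monotonicity of $w$. Lemma \ref{lem:structure}(b) then gives $p'\le p$. In either case, $s<q$ would imply
\[
\delta=C\Big(\frac{1-p'-s}{1-\rho}\Big)-C\Big(\frac{s+p'/A}{\rho}\Big)>\Delta(q)\ge\tau/\beta_j,
\]
a contradiction.
\end{proof}

To optimize over $q$ and $\tau$, define for $x,\omega\in(0,1]$
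\begin{align*}
M(x,\omega)&=\max\{x'\omega':\ 0<x'\le x,\ 0<\omega'\le\omega,\ x'+\omega'\le1\},\\
K(x,\omega)&=\frac1{M(x,\omega)}-\frac1{x\omega}.
\end{align*}
If $x+\omega\le1$, then $K=0$. If $x+\omega\ge1$, then
\[
K(x,\omega)=
\begin{cases}
\frac1{1-x}-\frac{1-\omega}{x\omega}&\text{if }x\le\frac12,\\[2pt]
\frac1{1-\omega}-\frac{1-x}{x\omega}&\text{if }\omega\le\frac12,\\[2pt]
4-\frac1{x\omega}&\text{if }x,\omega\ge\frac12 .
\end{cases}
\]
So $K$ is continuous, nonnegative and nondecreasing in each argument.

\begin{lemma}\label{lem:master}
Let $\omega_j=\min\big\{1,\ \max\{w(\beta_j),\lgam\}/(a\beta_j)\big\}$, and suppose that $\omega_j\le\overline\omega\le1$ for all $j$. Then
\begin{equation}\label{eq:master}
R\le R_1^*\Big(\sum_{j=1}^n\frac{d_j}{a\omega_j}+u(1-u)K(u,\overline\omega)\Big).
\end{equation}
Moreover, with $\eta_\rho=\min\{9/16,1-\rho\}$ and $\Gamma_\rho=(5-\rho)^2/16$,
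\begin{align}
1-\rho u+u(1-u)K(u,1)&\le\Gamma_\rho,\label{eq:Gamma}\\
u(1-u)K(u,1-\rho u)&\le\eta_\rho.\label{eq:eta}
\end{align}
\end{lemma}

\begin{proof}
Let $x_j=uq_j/Q\le u$, and let $(x',\omega')$ attain $M(x_j,\omega_j)$. By \eqref{eq:minorant}, Lemma \ref{lem:single} applies with $q=Qx'/u$ and $\tau=a\beta_j\omega'$. Thus $R_1^*\ge(aQ/u)\beta_jM(x_j,\omega_j)$, and
\[
t_jq_j=\frac{Q}{u}\beta_jd_jx_j\le R_1^*\,\frac{d_jx_j}{aM(x_j,\omega_j)}
\le R_1^*\Big(\frac{d_j}{a\omega_j}+\frac{d_jx_j}{a}K(u,\overline\omega)\Big).
\]
By \eqref{eq:average}, $\sum_jd_jx_j/a\le u(1-u)$. Summing over $j$ gives \eqref{eq:master}.

The quantity $u(1-u)K(u,1)$ equals $u$ for $u\le\frac12$, and $(1-u)(4u-1)$ for $u\ge\frac12$. In particular, it is at most $9/16$. The left side of \eqref{eq:Gamma} is increasing for $u\le\frac12$, and equals $u(5-\rho-4u)$ for $u\ge\frac12$. Its maximum is $\Gamma_\rho$, at $u=(5-\rho)/8$.

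Let $E$ be the left side of \eqref{eq:eta}. Monotonicity of $K$ gives $E\le9/16$. We prove $E\le1-\rho$ in three cases.
\begin{itemize}
\item[-] If $u+\rho u\le1$, then $M(u,1-\rho u)\ge u(1-u)$ gives $E\le\frac{(1-\rho)u}{1-\rho u}\le1-\rho$.
\item[-] If $u+\rho u>1$ and $\rho u\ge\frac12$, then $E=(1-\rho)\frac{1-u}{\rho(1-\rho u)}$. The fraction is below one, because $\rho(1-\rho u)-(1-u)=(1-\rho)(u+\rho u-1)$.
\item[-] If $u+\rho u>1$ and $\rho u<\frac12$, put $v=2u-1>0$. Then $u+\rho u-1\le v-\frac{1-\rho}2$, so
\[
E-(1-\rho)=-v^2+(1-\rho)\frac{u+\rho u-1}{1-\rho u}\le-\big(v-(1-\rho)\big)^2\le0.\qedhere
\]
\end{itemize}
\end{proof}

We now prepare the examples. They are written in terms of a rescaled value of time $b=\lambda\beta$, where $\lambda>0$ is chosen last. Fix $\eps\in(0,\frac13]$. A \emph{ladder} consists of tolls $0=\tau_0<\dots<\tau_k$ and delays $z_0>\dots>z_k=0$ whose thresholds
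\[
b_j=\frac{\tau_j-\tau_{j-1}}{z_{j-1}-z_j}
\]
satisfy $(1+\eps)b_j<b_{j+1}$. Put $W(b)=\min_{0\le j\le k}\{\tau_j+bz_j\}$ and, for $j\ge1$,
\[
I_0=\Big[\frac{b_1}{1+\eps},\,b_1\Big],\quad I_j=[b_j,(1+\eps)b_j],\quad J_j=[(1+2\eps)\tau_j,(1+3\eps)\tau_j].
\]
On $I_j$, the minimum defining $W$ is attained at $j$. If $z_j\le\eps z_{j-1}$, then $b_jz_j\le\eps\tau_j/(1-\eps)$, and therefore
\begin{equation}\label{eq:steep}
W(b)\le(1+2\eps)\tau_j\qquad\text{for all }b\le(1+\eps)b_j .
\end{equation}

In the \emph{intended profile}, an agent with $\gamma\ge W(b)$ drives alone in a lane that attains $W(b)$. Every other agent carpools in lane $k$. This profile is an equilibrium whenever the latencies it induces satisfy $\ell_j-\ell_k=\lambda z_j$ for all $j$. Suitable capacities ensure this.

\begin{lemma}\label{lem:realize}
Fix a ladder and a density for $(b,\gamma)$. Suppose that the intended profile has positive vehicle flows $f_0,\dots,f_k$, and that $f_0=1-Q$ with $Q<\rho$. Then there are $\lambda>0$ and capacities with sum $\rho$ under which this profile is an equilibrium for the population $(b/\lambda,\gamma)$.
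\end{lemma}

\begin{proof}
Let $\ell_0=C((1-Q)/(1-\rho))$. For $0\le\lambda<(\ell_0-C(0))/z_0$, put
\begin{equation}\label{eq:caps}
c_j(\lambda)=\frac{f_j}{C^{-1}\big(\ell_0-\lambda(z_0-z_j)\big)},\qquad j=1,\dots,k .
\end{equation}
The sum of these capacities is continuous and increasing in $\lambda$. At $\lambda=0$ it is at most $Q(1-\rho)/(1-Q)<\rho$. It tends to infinity at the right endpoint, since $z_k=0$. So it equals $\rho$ at some $\lambda>0$, and there $\ell_j-\ell_k=\lambda z_j$.
\end{proof}

\section{Worst-case revenue gains}

Our first theorem gives the largest possible gain from $k$ prices.

\begin{theorem}\label{thm:k}
Fix $C$, $\rho$, $A$ and $k\ge2$. Every population satisfies $R_k^*\le kR_1^*$. For every $\theta<k$, there are a population with bounded support and a $k$-lane design with revenue greater than $\theta R_1^*$. Either one of the following can be required in addition:
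\begin{enumerate}
\item[(i)] All HOT lanes have capacity $\rho/k$.
\item[(ii)] The parameters $\beta$ and $\gamma$ are independent.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bound.} We have $t_j\le w(\beta_j)$, and Lemma \ref{lem:capacity} gives $t_j=\beta_jd_j\le\beta_j\Delta(q_j)$. By Lemma \ref{lem:single} and \eqref{eq:rev},
\[
R\le\sum_{j=1}^nR_1(\tau_j-\tau_{j-1})\le kR_1^* .
\]

\emph{Construction for (i).} Let $c=\rho/k$ and $\lambda=1$. Class $j\in\{1,\dots,k\}$ has mass $c\eps^j$, and class $0$ has the remaining mass. If each class $j$ drives alone in lane $j$, then $\ell_0>C(1)$ and $\ell_j=C(\eps^j)$ for $j\ge1$. Set $z_j=\ell_j-\ell_k$, and $\tau_j=\eps^{-j}$ for $j\ge1$. Convexity gives $\ell_j-C(0)\le\eps(\ell_{j-1}-C(0))$, so $z_j\le\eps z_{j-1}$. It follows that $b_{j+1}/b_j\ge(1-\eps)^2/\eps^2\ge4$, and we have a ladder.

Let class $j\ge1$ be uniform on $I_j\times J_j$. Let class $0$ be uniform on $(0,b_0]\times J_1$, where $0<b_0<b_1$ and $b_0\,C(1/(1-\rho))\le c$. By \eqref{eq:steep}, the profile above is the intended one, so it is an equilibrium. Its revenue is $kc$.

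Consider a single toll $\tau$ with positive revenue. If members of class $0$ pay it, then $\tau\le c$, so it earns at most $c$. Otherwise, let $j\ge1$ be the least index with $\tau\le(1+3\eps)\tau_j$. Payers have $\gamma\ge\tau$, so this index exists and they belong to classes $j,\dots,k$. Their mass is at most $c\eps^j/(1-\eps)$. Hence $R_1^*\le c(1+3\eps)/(1-\eps)$. Let $\eps\to0$.

\emph{Construction for (ii).} Let $N=\eps^{-2k}$ and $Q=(1-\eps)\rho$. Take the ladder with $\tau_j=N^{j-1}$ for $j\ge1$ and $z_j=\eps^j$ for $j<k$. Draw independent indices $X\in\{0,\dots,k\}$ and $Y\in\{1,\dots,k\}$ with
\[
\Pr(X\ge j)=Q\eps^{j-1},\qquad\Pr(Y\ge j)=(\eps N)^{1-j},\qquad j=1,\dots,k .
\]
Then draw $b$ uniformly from $I_X$ and, independently, $\gamma$ uniformly from $J_Y$. By \eqref{eq:steep}, in the intended profile every agent with $Y\ge X$ drives alone in lane $X$. Thus $f_0=1-Q$, and Lemma \ref{lem:realize} applies. Lane $j$ has at least $(1-\eps)QN^{1-j}$ payers, so $R\ge k(1-\eps)Q$.

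Consider a single toll $\tau$ with positive revenue and latency difference $\delta$. Let $j\ge1$ be the least index with $\tau\le(1+3\eps)\tau_j$, so that all payers have $Y\ge j$. If $j=1$, the revenue is at most $(1+3\eps)\rho$ by Lemma \ref{lem:structure}(c). If all payers have $X\ge j$, it is at most $(1+3\eps)Q$.

In the remaining case, $j\ge2$ and $\tau\le(1+\eps)b_{j-1}\delta/\lambda$. For small $\eps$ we have $\Pr(Y\ge2)<\alpha$, so a positive mass of ordinary users has $Y=1$. These users satisfy $b\delta/\lambda\le\gamma\le1+3\eps$ and $b\ge1/(1+\eps)$. Hence $\delta/\lambda=O(1)$ and $\tau=O((N/\eps)^{j-2})$. The revenue is then at most
\[
\tau\Pr(Y\ge j)=O(\eps^{3-2j}/N)=O(\eps^3).
\]
So $R_1^*\le(1+3\eps)\rho$ for small $\eps$. Let $\eps\to0$.
\end{proof}

Both constructions spread the two parameters over many orders of magnitude. We next limit the spread of the value of time. For $k\ge2$ and $\kappa>1$, define
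\[
\Psi_k(\kappa)=1+(k-1)\tanh\Big(\frac{\ln\kappa}{4(k-1)}\Big).
\]
This quantity tends to $k$ as $\kappa\to\infty$, and increases to $1+\frac14\ln\kappa$ as $k\to\infty$.

\begin{theorem}\label{thm:beta}
Fix $C$, $\rho$, $A$, $k\ge2$ and $\kappa>1$.
\begin{enumerate}
\item[(a)] If $\beta\le\ubeta$ almost surely and $\Pr(\beta<\ubeta/\kappa)\le\alpha$, then
\[
R_k^*\le\min\{\kappa,\ \Psi_k(\kappa)+\eta_\rho\}\,R_1^* .
\]
\item[(b)] For every $\theta<\Psi_k(\kappa)$, there is a population with bounded support whose values of time all lie within a factor $\kappa$, and for which $R_k^*>\theta R_1^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Lemma \ref{lem:structure} gives $\Pr(\beta\le\beta_1)>\alpha$ and $\beta_n\le\ubeta$. Hence $\beta_n/\beta_1\le\kappa$.

Let $\tau=\beta_1\sum_jd_jq_j/Q$. Then $\tau\le\beta_1\sum_jd_j=w(\beta_1)$. Also $\tau\le\beta_1\Delta(Q)$, by \eqref{eq:minorant} and \eqref{eq:average}. Lemma \ref{lem:single} with $j=1$ gives $R_1^*\ge\beta_1\sum_jd_jq_j\ge R/\kappa$.

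For the second bound, take $\lgam=0$. By \eqref{eq:top}, $w(\beta_j)/(a\beta_j)\le1-\rho u$. So \eqref{eq:master} and \eqref{eq:eta} give
\[
R\le R_1^*\Big(\sum_{j=1}^n\frac{t_j}{w(\beta_j)}+\eta_\rho\Big).
\]
Since $w(\beta_n)=\tau_n$, summation by parts yields
\[
\sum_{j=1}^n\frac{t_j}{w(\beta_j)}=1+\sum_{j=1}^{n-1}\Big(\frac{\tau_j}{w(\beta_j)}-\frac{\tau_j}{w(\beta_{j+1})}\Big).
\]
On $[\beta_j,\beta_{j+1}]$ we have $w(\beta)=\tau_j+\beta(\ell_j-\ell_n)$. Put $\xi=\beta_j(\ell_j-\ell_n)/\tau_j$ and $r=\sqrt{\beta_{j+1}/\beta_j}$. The $j$th term of the last sum is
\[
\frac1{1+\xi}-\frac1{1+r^2\xi}=\frac{r^2-1}{1+r^2+r^2\xi+1/\xi}\le\frac{r-1}{r+1}=\tanh\Big(\frac14\ln\frac{\beta_{j+1}}{\beta_j}\Big).
\]
Pad the sum with zeros to $k-1$ terms. As $\tanh$ is increasing and concave on $[0,\infty)$, we obtain $\sum_jt_j/w(\beta_j)\le\Psi_k(\kappa)$.

(b) We choose $W$ to interpolate $\sqrt b$, which makes these last inequalities tight. For small $\eps$, define $r>1$ by $(1+\eps)^2r^{2k-2}=\kappa$. Take $z_0=1$, $\tau_k=r^{k-1}$ and
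\[
\tau_j=\frac{r^j}{r+1},\qquad z_j=\frac{r^{1-j}}{r+1},\qquad1\le j<k .
\]
Then $b_j=r^{2j-2}$ and $W(b_j)=r^{j-1}$ for $1\le j\le k$. This is a ladder for small $\eps$.

Let $Q=(1-\eps)\rho$ and $G_j=[(1+\eps)r^{j-1},(1+2\eps)r^{j-1}]$. Class $0$ has mass $1-Q$ and is uniform on $I_0\times G_1$. Class $j\ge1$ is uniform on $I_j\times G_j$, and classes $j,\dots,k$ have total mass $Qr^{1-j}$. All values of $b$ lie within a factor $\kappa$. For $b\le(1+\eps)b_j$ we have $W(b)\le(1+\eps)r^{j-1}$, so in the intended profile each class $j$ drives alone in lane $j$. Apply Lemma \ref{lem:realize}. Lane $k$ earns $Q$, and every other HOT lane earns $Q(r-1)/(r+1)$. Thus
\[
R=Q\,\Psi_k\big(\kappa/(1+\eps)^2\big).
\]

For a single toll $\tau$ with positive revenue, let $j\ge1$ be the least index with $\tau\le(1+2\eps)r^{j-1}$. If $j=1$, the payers have mass below $\rho$ by Lemma \ref{lem:structure}(c). If $j\ge2$, they belong to classes $j,\dots,k$ and have mass at most $Qr^{1-j}$. Hence $R_1^*\le(1+2\eps)\rho$. Let $\eps\to0$.
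\end{proof}

Theorem \ref{thm:beta} shows that moderate heterogeneity can already matter. Since $\Psi_2(\kappa)=2\sqrt\kappa/(1+\sqrt\kappa)$, a second price can add almost one third to revenue when values of time differ by a factor of four. This gain needs almost no added delay. In Theorems \ref{thm:k}(ii) and \ref{thm:beta}(b), the ordinary load is $1+\eps\rho/(1-\rho)$ and every HOT lane is faster. So every travel time is at most $C(1)+o(1)$, where $C(1)$ is the travel time without HOT lanes.

Finally, we limit the spread of the carpool disutility and leave the spread of the value of time unrestricted. We call carpooling \emph{prohibitively costly} if, for some $\ubeta$, almost every agent has $\beta\le\ubeta$ and $\gamma\ge\ubeta\,C(1/(1-\rho))$. In that case no one carpools under any design.

\begin{theorem}\label{thm:gamma}
Fix $C$, $\rho$ and $A$, and let $\Gamma_\rho=(5-\rho)^2/16$.
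\begin{enumerate}
\item[(a)] If carpooling is prohibitively costly, then $R^*_\infty\le\Gamma_\rho R_1^*$.
\item[(b)] If $\lgam\le\gamma\le\nu\lgam$ almost surely, where $\lgam>0$ and $\nu>1$, then
\[
R^*_\infty\le(\Gamma_\rho+1+\ln\nu)\,R_1^* .
\]
\end{enumerate}
If $C$ is affine, neither factor can be reduced, for any $\rho$, $A$ and $\nu$. In (a), two HOT lanes suffice to approach the factor.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} We use \eqref{eq:master} with $\overline\omega=1$. In (a), take $\lgam=\ubeta\,C(1/(1-\rho))$. Since $a\le\Delta(0)\le C(1/(1-\rho))$ and $\beta_j\le\ubeta$, every $\omega_j$ equals one. The bound follows from \eqref{eq:top} and \eqref{eq:Gamma}.

In (b), the inequality $w(\beta_j)\ge\tau_j$ gives
\[
\frac{d_j}{a\omega_j}\le\frac{d_j}{a}+\frac{t_j}{\max\{\tau_j,\lgam\}} .
\]
The terms $d_j/a$ are handled as in (a). Payers at level $n$ have $\gamma\ge\tau_n$, so $\tau_n\le\nu\lgam$. The other terms therefore sum to at most
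\[
\int_0^{\nu\lgam}\frac{dt}{\max\{t,\lgam\}}=1+\ln\nu .
\]

\emph{Constructions.} Only latency differences affect choices, and the unit of time can be absorbed into $\beta$. So we may take $C(y)=(1-\rho)y$. Put
\[
u=\frac{5-\rho}8,\quad Q=\rho u,\quad z_0=1-\rho u,\quad z_1=(1-\rho)u,
\]
and $z_j=\eps^{j-1}$ for $2\le j<k$. Choose $\tau_1$ and $\tau_2$ so that $b_1=4/\rho$ and $b_2=1/\eps$. Class $j$ has $b$ uniform on $I_j$. We specify the class masses through the total mass $q_j$ of classes $j,\dots,k$, starting with $q_1=Q$ and $q_2=\eps$. Within each class, $\gamma$ is uniform and independent of $b$.

For (a), take $k=2$, and put $\gamma$ on an interval above $\tau_2$. The intended flows do not depend on this interval. After $\lambda$ is fixed, we can therefore place it high enough that carpooling is prohibitively costly.

For (b), fix $k\ge4$ and $r=\nu^{1/k}$. For $j\ge3$, let $\tau_j=\eps^{-2}r^{j-3}$ and $q_j=1/\tau_j$. Then $\tau_2=O(1/\eps)$, and $b_j=\Theta(\eps^{-j})$ for $j\ge3$, so we have a ladder for small $\eps$. Class $j$ has $\gamma\in J_{\max\{j,3\}}$. All disutilities lie within a factor $r^{k-3}(1+3\eps)/(1+2\eps)$, which is below $\nu$ for small $\eps$. By \eqref{eq:steep}, applied with $j\ge3$, no one carpools in the intended profile.

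In both cases, apply Lemma \ref{lem:realize}. Here $\ell_0=z_0$, so $\lambda<1$. For any fixed $\lambda'\in(0,1)$, the capacities \eqref{eq:caps} satisfy
\[
\lim_{\eps\to0}\sum_jc_j(\lambda')=\frac{(1-\rho)\rho u}{(1-\lambda')z_0+\lambda'z_1}<\rho,
\]
because $z_0>z_1$. Hence $\lambda\to1$ as $\eps\to0$.

The first two terms of \eqref{eq:rev} are $4u(1-u)$ and $z_1-z_2$. Their sum tends to $u(5-\rho-4u)=\Gamma_\rho$. In (b), the third term is $1-\tau_2/\tau_3\to1$, and each later term is $1-1/r$.

Now consider a single toll $\tau$ with a mass $s>0$ of payers. Carpooling only reduces the latency difference at a given $s$, so that difference is at most $1-s/\rho$. There are three cases.
\begin{itemize}
\item[-] Members of class $0$ or $1$ pay. Then $\tau s\le\frac{1+\eps}{\lambda}\cdot\frac{4s}{\rho}\big(1-\frac s\rho\big)\le\frac{1+\eps}\lambda$.
\item[-] The lowest paying class is $2$. Then $s\le\eps$ and $\tau\le\frac{1+\eps}{\eps\lambda}$, so $\tau s\le\frac{1+\eps}\lambda$.
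\item[-] The lowest paying class is $j\ge3$. Then $s\le1/\tau_j$ and $\tau\le(1+3\eps)\tau_j$, so $\tau s\le1+3\eps$.
\end{itemize}
Thus $R_1^*\le1+o(1)$ as $\eps\to0$, which proves tightness in (a). In (b), the limiting gain is at least $\Gamma_\rho+1+(k-3)(1-\nu^{-1/k})$. This tends to $\Gamma_\rho+1+\ln\nu$ as $k\to\infty$.
\end{proof}

\section{Lane-by-lane pricing on California I-880}

In \cite{source}, preferences are uniform on $[0,\ubeta]\times[0,\overline\gamma]$. Neither parameter is bounded away from zero. However, Theorem \ref{thm:beta}(a) disregards the fraction $\alpha$ of agents with the lowest values of time, so it applies with $\kappa=1/\alpha$. For every $\ubeta$, every $\overline\gamma$ and every latency function satisfying (A1), we obtain
\[
R^*_\infty\le\Big(1+\eta_\rho+\frac14\ln\Big(1+\frac{A\rho}{1-\rho}\Big)\Big)R_1^* .
\]
The I-880 study in \cite{source} uses a BPR function, $A=2.5$ and three capacity shares. The resulting bounds, rounded up, are as follows.

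\begin{center}
\begin{tabular}{lccc}
\hline
HOT share $\rho$ & $1/4$ & $1/2$ & $3/4$\\
\hline
$\kappa=1/\alpha$ & $11/6$ & $7/2$ & $17/2$\\
Upper bound on $R^*_\infty/R_1^*$ & $1.72$ & $1.82$ & $1.79$\\
\hline
\end{tabular}
\end{center}

At each of these shares, the best single toll collects at least $55\%$ of the revenue of any lane-by-lane design. This guarantee concerns the best toll among all positive prices, rather than on the grid used in \cite{source}. We do not claim that it is tight for uniform preferences.

\section{Concluding remarks}

We have bounded the revenue that an authority forgoes by charging one toll on all HOT lanes of a segment. Under (A1) and (A2), the worst-case gain from $k$ prices is exactly $k$. The gain is bounded independently of $k$ whenever either preference parameter has bounded spread, and we have found the exact coefficient of its logarithmic growth in each spread.

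Three questions remain open. The first is the additive gap of at most $\eta_\rho$ in Theorem \ref{thm:beta}. The second is the exact gain under bounded spread when lanes must have equal capacity, since all our examples except Theorem \ref{thm:k}(i) treat capacity as divisible. The third is how much lane-by-lane pricing can reduce average travel time, the other objective of \cite{source}.

\begin{thebibliography}{99}

\bibitem{source} H. Pulyassary, R. Yang, Z. Zhang, and M. Wu. Capacity allocation and pricing of high occupancy toll lane systems with heterogeneous travelers. arXiv:2304.09234, 2023.

\bibitem{zhang} Z. Zhang, R. Yang, and M. Wu. Designing high-occupancy toll lanes: A game-theoretic analysis. arXiv:2408.01413, 2024.

\bibitem{yang} H. Yang and H.-J. Huang. Carpooling and congestion pricing in a multilane highway with high-occupancy-vehicle lanes. \emph{Transportation Research Part A}, 33, 1999.

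\bibitem{konishi} H. Konishi and S. Mun. Carpooling and congestion pricing: HOV and HOT lanes. \emph{Regional Science and Urban Economics}, 40, 2010.

\bibitem{verhoef} E. T. Verhoef and K. A. Small. Product differentiation on roads: Constrained congestion pricing with heterogeneous users. \emph{Journal of Transport Economics and Policy}, 38, 2004.

\bibitem{odlyzko} A. Odlyzko. Paris Metro pricing for the Internet. In \emph{ACM Conference on Electronic Commerce}, 1999.

\bibitem{chau} C.-K. Chau, Q. Wang, and D.-M. Chiu. Economic viability of Paris Metro pricing for digital services. \emph{ACM Transactions on Internet Technology}, 14, 2014.

\bibitem{jalota} D. Jalota, X. Di, and A. N. Elmachtoub. Simple vs.\ optimal congestion pricing. arXiv:2602.21495, 2026.

\bibitem{che} Y.-K. Che and I. Gale. The optimal mechanism for selling to a budget-constrained buyer. \emph{Journal of Economic Theory}, 92, 2000.

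\bibitem{briest} P. Briest, S. Chawla, R. Kleinberg, and S. M. Weinberg. Pricing lotteries. \emph{Journal of Economic Theory}, 156, 2015.

\bibitem{hart} S. Hart and N. Nisan. Selling multiple correlated goods: Revenue maximization and menu-size complexity. \emph{Journal of Economic Theory}, 183, 2019.

\bibitem{milchtaich} I. Milchtaich. Topological conditions for uniqueness of equilibrium in networks. \emph{Mathematics of Operations Research}, 30, 2005.

\bibitem{schmeidler} D. Schmeidler. Equilibrium points of nonatomic games. \emph{Journal of Statistical Physics}, 7, 1973.

\end{thebibliography}

\end{document}
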